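# Closedness of the efficient sets and the number of criteria in linear vector semi-infinite optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wegmann's property $(P^*)$ of a closed convex set in $R^N$ guarantees that every linear vector problem over this set has a closed efficient set. We determine how much of the property is forced by closedness. Closedness for all problems with $N$ criteria is equivalent to $(P^*)$. If the set contains no line and closedness holds for all problems with $k$ criteria, $2\le k\le N-1$, then the critical normals, which record the failure of $(P^*)$, lie in countably many Lipschitz images of subsets of $R^{N-k}$. For each such $k$ we construct a centrally symmetric $C^\infty$ convex body over which all problems of rank at most $k$ have closed efficient sets, some problem with $k+1$ criteria does not, and the critical normals have positive $(N-k)$-dimensional measure. Thus the dimension $N-k$ is sharp, and for $N\ge3$ so is the number $N$.

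KEY WORDS Linear vector semi-infinite optimization, closedness of the efficient set, property $(P^*)$, projections of convex sets, Hausdorff measure.

# 1 Introduction

Arrow, Barankin and Blackwell [1] observed that the efficient set of a compact convex set need not be closed. This cannot happen with two criteria (see e.g. [2]), and sufficient conditions for closedness with more criteria were given, among others, by Benson and Sun [3]. The matter is basic for stability, since Kuratowski limits are closed. Todorov [4] proved generic Kuratowski continuity of the efficient map over a fixed feasible set in $R^N$, with at least $N$ variable criteria, assuming the property $(P^*)$ of Wegmann [5]. The role of this assumption is to make all efficient sets closed. It descends from Brown's property $(P)$ of normed spaces [6] and is closely related to the P-sets of Balashov [7]. We ask how far it can be weakened.

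Let $T$ be a compact Hausdorff space, let $B:T\to R^N$ and $b:T\to R$ be continuous, and suppose that
$$Z=\{x\in R^N:\ \langle B(t),x\rangle\le b(t)\ \text{ for all } t\in T\}$$
is nonempty. Only the geometry of $Z$ will matter, so $Z$ may be any nonempty closed convex set. It contains no line exactly when the vectors $B(t)$ span $R^N$. A system of $l$ criteria $P=(p_1,\dots,p_l)\in R^{N\times l}$ acts by $P(x)=(\langle p_i,x\rangle)_{i\le l}$, and $R^l$ is ordered coordinatewise. We use the Euclidean norm, and $\pi_M$ is the orthogonal projection onto a linear subspace $M$. The cone of feasible directions at $x\in Z$ is
$$D(x)=\{d:\ x+\alpha d\in Z\text{ for some }\alpha>0\}.$$

**Definition 1.1** A point $x\in Z$ is *efficient* if no $d\in D(x)$ satisfies $P(d)\le0$, $P(d)\ne0$. The set of efficient points is denoted by $F(P)$.

**Definition 1.2** The set $Z$ has *property $(P^*)$ at $x\in Z$* if each $d\in D(x)$ belongs to $D(x')$ for all $x'\in Z$ in some neighbourhood of $x$. It has *property $(P^*)$* if this holds at every point.

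We measure the failure of this property by normals. Call $(x,v)$ a *normal pair* of $Z$ if $x$ minimizes $\langle v,\cdot\rangle$ over $Z$.

**Definition 1.3** A sequence of normal pairs $(x_n,u_n)\to(x,u)$, with $|u|=1$, is *critical with direction $d$* if $d\in D(x)$ and $\langle u_n,d\rangle<0$ for all $n$. The limits $u$ of such sequences are the *critical normals*. They form the set $\Sigma(Z)$.

We shall see that $(P^*)$ holds exactly when $\Sigma(Z)=\emptyset$. For a smooth body, $\Sigma(Z)$ is the set of inner unit normals at the points where $(P^*)$ fails.

By a theorem of Klee [8], a convex body is a polytope as soon as its plane projections are polygons. One might similarly expect three criteria to reveal any failure of $(P^*)$. The answer is different.

- For every closed convex $Z$, closedness of all efficient sets with $N$ criteria is equivalent to $(P^*)$ (Theorem 2.5).
- If $Z$ contains no line and all efficient sets with $k$ criteria are closed, $2\le k\le N-1$, then $\Sigma(Z)$ has $\sigma$-finite $(N-k)$-dimensional Hausdorff measure (Theorem 3.2).
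- For each such $k$ this measure can be positive, even for a symmetric $C^\infty$ body (Theorem 3.3). In particular, for $N\ge3$ there is a body without $(P^*)$ all of whose proper projections have $(P^*)$.

The first statement is elementary. The other two are the main results, and we know of no earlier form of them for $k\ge3$. For compact $Z$ and $k=2$ the hypothesis of Theorem 3.2 always holds, and the measure bound follows from the theorem of Anderson and Klee [9] on the normals of boundary segments. Each further criterion lowers that classical bound by one.

Two ideas come from the theory of functions that are continuous on lines or flats, in particular from Slobodnik [10] and Ciesielski and Glatzer [11]. They are a category argument over flats and the placing of thin bumps along a curve. In our setting there is no given function to which those results could be applied, because the direction $d$ and the face containing it vary with the point.

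Section 2 reduces closedness to a question about critical sequences. Section 3 contains the upper bound and the examples.

# 2 Properties of the feasible sets with closed efficient sets

We start from the known sufficient condition [4, Lemma 2.9].

**Lemma 2.1** *If $Z$ has property $(P^*)$, then $F(P)$ is closed for every $P$.*

Indeed, a direction that improves a point $x$ remains feasible near $x$, so the inefficient points form a relatively open subset of $Z$.

For $w\in R^N$ let $\Pi(w)$ be the point of $Z$ nearest to $w$, and put $\nu(w)=\Pi(w)-w$. Both maps are 1-Lipschitz. The pair $(\Pi(w),\nu(w))$ is normal, and every normal pair $(x,v)$ is obtained in this way from $w=x-v$. Any two normal pairs satisfy $\langle v'-v,x'-x\rangle\le0$. Applying this to the pairs given by $w$ and $w+d$, we get
$$|\nu(w+d)-\nu(w)|^2+\langle \nu(w+d)-\nu(w),d\rangle\le0. \tag{1}$$

For a critical sequence we have $\langle u,d\rangle\le0$ by passing to the limit, and $\langle u,d\rangle\ge0$ because $d\in D(x)$. Hence $\langle u,d\rangle=0$, and a segment $[x,x+\alpha d]\subset Z$ lies in the supporting hyperplane with normal $u$.

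**Lemma 2.2** *Property $(P^*)$ fails at $x$ if and only if there is a critical sequence with $x_n\to x$.*

Proof: If $\langle u_n,d\rangle<0$, then $d\notin D(x_n)$. This proves the "if" part.

Conversely, let $x_n\to x$ in $Z$ and $d\in D(x)\setminus D(x_n)$ for all $n$. The point $w_n=x_n+d/n$ lies outside $Z$, so $\nu(w_n)\neq0$. From $\langle\nu(w_n),x_n-\Pi(w_n)\rangle\ge0$ we obtain
$$-\langle\nu(w_n),d\rangle/n=\langle\nu(w_n),x_n-w_n\rangle\ge|\nu(w_n)|^2>0 .$$
Since $\Pi(w_n)\to x$, a subsequence of $(\Pi(w_n),\nu(w_n)/|\nu(w_n)|)$ is critical. ◇

**Lemma 2.3** *Let $(x_n,u_n)\to(x,u)$ be critical with direction $d$, and let all $u_n$ lie in a $k$-dimensional subspace $M$. Let $p_1,\dots,p_{k-1}$ be a basis of $M\cap d^\perp$ in which $u$ has positive coordinates, and let $p_k\in M$ satisfy $\langle p_k,d\rangle<0$. Then $F(p_1,\dots,p_k)$ is not closed. Such vectors $p_i$ always exist.*

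Proof: They exist because $0\neq u\in M\cap d^\perp$ and $M\not\subset d^\perp$. Write $u_n=\sum_i\lambda_{n,i}p_i$. For $i<k$ the numbers $\lambda_{n,i}$ have positive limits, and $\lambda_{n,k}=\langle u_n,d\rangle/\langle p_k,d\rangle>0$. Thus for large $n$ the point $x_n$ minimizes a strictly positive combination of the criteria and is efficient. The limit $x$ is improved by $d$. ◇

**Proposition 2.4** *Let $M$ be a subspace such that $\pi_M$ is proper on $Z$, that is, bounded sets have bounded preimages in $Z$. The following are equivalent.*

1. *The set $\pi_MZ$ has property $(P^*)$.*
2. *$F(P)$ is closed whenever all criteria lie in $M$.*
3. *$F(P)$ is closed whenever $P$ is a basis of $M$.*
4. *No critical sequence of $Z$ has all its normals $u_n$ in $M$.*

Proof: By properness $\pi_MZ$ is closed. If the criteria lie in $M$, then $F(P)$ is the preimage in $Z$ of the efficient set of $\pi_MZ$. So 1 implies 2 by Lemma 2.1. Clearly 2 implies 3, and 3 implies 4 by Lemma 2.3.

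Suppose that 1 fails. Lemma 2.2, applied in $M$, gives a critical sequence $(\bar x_n,u_n)\to(\bar x,u)$ of $\pi_MZ$ with a direction $\bar d$. Choose $x_n\in Z$ with $\pi_Mx_n=\bar x_n$. Then $(x_n,u_n)$ is a normal pair of $Z$, and by properness we may assume $x_n\to x$. Choose $\alpha>0$ and $z\in Z$ with $\pi_Mz=\bar x+\alpha\bar d$. Since $\langle u_n,z-x\rangle=\alpha\langle u_n,\bar d\rangle<0$, the sequence $(x_n,u_n)$ is critical with direction $z-x$. So 4 fails. ◇

Repeating a criterion does not change the efficient set. Taking $M=R^N$, we therefore obtain the converse of Lemma 2.1 in the range $l\ge N$ considered in [4].

**Theorem 2.5** *Let $Z\subset R^N$ be nonempty, closed and convex, and fix $l\ge N$. Then $F(P)$ is closed for every $P\in R^{N\times l}$ if and only if $Z$ has property $(P^*)$, and this holds if and only if $\Sigma(Z)=\emptyset$.*

# 3 The size of the set of critical normals

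We turn to fewer than $N$ criteria. For $x\in Z$ consider the linear subspace
$$V(x)=D(x)\cap(-D(x)).$$
The first step moves the limit of a critical sequence into the interior of its segment.

**Lemma 3.1** *For every $u\in\Sigma(Z)$ there are a point $x_u\in Z$ and a sequence of normal pairs converging to $(x_u,u)$, none of whose normals is orthogonal to $V(x_u)$.*

Proof: Take a critical sequence $(x_n,u_n)\to(x,u)$ and scale its direction so that $x+2d\in Z$. Put $x_u=x+d$. Then $d\in V(x_u)$, and $(x_u,u)$ is a normal pair. The points $w_n=x_n-u_n+d$ tend to $x_u-u$, so $(\Pi(w_n),\nu(w_n))\to(x_u,u)$. By (1), $\langle\nu(w_n),d\rangle\le\langle u_n,d\rangle<0$. ◇

**Theorem 3.2** *Let $Z\subset R^N$ be a nonempty closed convex set containing no line, and let $2\le k\le N-1$. Suppose that $F(P)$ is closed for every $P\in R^{N\times k}$. Then $\Sigma(Z)$ is a countable union of Lipschitz images of subsets of $R^{N-k}$. In particular, it has $\sigma$-finite $(N-k)$-dimensional Hausdorff measure.*

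Proof: 1. *A family of proper projections.* As $Z$ contains no line, the concave function $c\mapsto\inf_{x\in Z}\langle c,x\rangle$ is finite near some point $c_0$. Hence it is bounded below by some $-\beta$ on a closed ball of radius $2a>0$ about $c_0$. It follows that $\langle c,x\rangle\ge a|x|-\beta$ for $x\in Z$ and $|c-c_0|\le a$.

Let $\mathcal G$ be the set of $k$-dimensional subspaces $M$ with $\operatorname{dist}(c_0,M)<a$. Taking $c=\pi_Mc_0$ gives
$$|c_0|\,|\pi_Mx|\ge a|x|-\beta\qquad(x\in Z,\ M\in\mathcal G). \tag{2}$$
By Proposition 2.4, $\pi_MZ$ has property $(P^*)$ for every $M\in\mathcal G$.

For $M\in\mathcal G$ and $w\in R^N$ put $\nu_M(w)=\pi_M(y-w)$, where $y$ minimizes $|\pi_M(y-w)|$ over $Z$. Thus $\pi_My$ is the unique point of $\pi_MZ$ nearest to $\pi_Mw$. For fixed $w$, the minimizers $y$ are bounded uniformly in $M$ by (2), and limits of minimizers are minimizers. Therefore $\nu_M(w)$ is continuous in $M\in\mathcal G$. Also,
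$$\nu(w)\in M\quad\Longrightarrow\quad\nu_M(w)=\nu(w), \tag{3}$$
because in this case $(\pi_M\Pi(w),\nu(w))$ is a normal pair of $\pi_MZ$.

2. *A cone attached to each critical normal.* Fix $u\in\Sigma(Z)$. With $x_u$ from Lemma 3.1, write $V_u=V(x_u)$ and $w_u=x_u-u$. Let $\mathcal G_u=\{M\in\mathcal G:u\in M\}$. This is an open subset of the compact space of $k$-dimensional subspaces containing $u$, and it is nonempty because $k\ge2$. The sets
$$\mathcal G_{u,m}=\{M\in\mathcal G_u:\ \nu_M(w)\perp V_u\ \text{ whenever } |w-w_u|<1/m\},\qquad m=1,2,\dots,$$
are relatively closed in $\mathcal G_u$.

We claim that they cover $\mathcal G_u$. Let $M\in\mathcal G_u$, and let $d_1,\dots,d_j$ be a basis of $V_u$. The directions $\pm\pi_Md_i$ are feasible for $\pi_MZ$ at $\pi_Mx_u$, which is the point nearest to $\pi_Mw_u$. By $(P^*)$ they remain feasible at the point nearest to $\pi_Mw$, for all $w$ close to $w_u$. The normal $\nu_M(w)\in M$ at that point is then orthogonal to each $\pi_Md_i$, and hence to $V_u$. This proves the claim.

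By Baire's theorem some $\mathcal G_{u,m_u}$ has an interior point $M_u$ in $\mathcal G_u$. For $0<\theta_u<1$ consider the open cone
$$C_u=\{v:\ \operatorname{dist}(v,M_u)<\theta_u\operatorname{dist}(v,\operatorname{span}u)\}.$$
If $v\in C_u$ and $v'=v-\langle v,u\rangle u$, then $v'$ and $\pi_{M_u}v'$ are orthogonal to $u$ and make an angle less than $\arcsin\theta_u$. A rotation through this angle fixes $u$ and carries $M_u$ to a subspace containing $v$. So we can choose $\theta_u$ so small that every $v\in C_u$ lies in a member of $\mathcal G_{u,m_u}$. Together with (3), this gives
$$|w-w_u|<1/m_u,\quad\nu(w)\in C_u\quad\Longrightarrow\quad\nu(w)\perp V_u. \tag{4}$$

3. *Countably many classes.* Split $\Sigma(Z)$ into countably many classes, each with the following properties for some positive integers $m,q$ and some $k$-dimensional subspace $M$:

- $m_u=m$ and $\theta_u\ge1/q$, and $\dim V_u$ is constant;
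- $|w_u-w_{u'}|<1/m$ and $|u-u'|\le1$ for any two members $u,u'$;
- $\|\pi_{M_u}-\pi_M\|\le1/(4q)$.

This is possible because $R^N$ and the Grassmannian are separable.

Let $u,u'$ be in the same class, and suppose that $u'\in C_u$. Since $\nu(w_{u'})=u'$ and $C_u$ is open, (4) shows that
$$\nu(w)\perp V_u\quad\text{for all $w$ near $w_{u'}$}. \tag{5}$$
For small $d\in V_u$, (1) and (5) give $\nu(w_{u'}+d)=\nu(w_{u'})$. This means that $x_{u'}+d=\Pi(w_{u'}+d)\in Z$. Hence $V_u\subset V_{u'}$, and since the dimensions agree, $V_u=V_{u'}$. Now (5) contradicts Lemma 3.1 for $u'$.

Thus $u'\notin C_u$. Using $u\in M_u$ and $|u-u'|\le1$, we get
$$|(I-\pi_{M_u})(u'-u)|=\operatorname{dist}(u',M_u)\ge\frac{\operatorname{dist}(u',\operatorname{span}u)}q\ge\frac{|u'-u|}{2q}.$$
Consequently $|(I-\pi_M)(u'-u)|\ge|u'-u|/(4q)$. The projection of the class into the $(N-k)$-dimensional space $M^\perp$ is therefore injective, with a Lipschitz inverse. ◇

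The next theorem shows that neither Theorem 2.5 nor the dimension in Theorem 3.2 can be improved.

**Theorem 3.3** *Let $2\le k\le N-1$. There is a compact convex set $Z=-Z\subset R^N$, with nonempty interior and $C^\infty$ boundary, such that:*

(a) *every projection of $Z$ onto a subspace of dimension at most $k$ has property $(P^*)$, and $F(P)$ is closed whenever $\operatorname{rank}P\le k$, for any number of criteria;*

(b) *$F(P)$ is not closed for some $P\in R^{N\times(k+1)}$;*

(c) *$\Sigma(Z)$ has positive $(N-k)$-dimensional Hausdorff measure.*

Proof: 1. *Construction.* Write the points of $R^N$ as $(y,z)$, with $z\in R$ and $y=(y',y'')\in R^k\times R^{N-1-k}$. The block $y''$ is absent if $k=N-1$. Let $e$ be the unit vector along the $z$-axis, which we call vertical.

Take a Cantor set $K\subset[0,1]$ of positive measure, with bounded complementary intervals $(t_i-g_i,t_i+g_i)$, $i\ge1$. Then $g_i\to0$, and every point of $K$ is an accumulation point of $(t_i)$. Put
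$$\gamma(t)=(1,t,\dots,t^{k-1}),\qquad r_i=g_i^k,\qquad\kappa=\frac1{4\sqrt k},$$
$$U_i=\{y'\in R^k:\ |y_1|>\kappa,\ \ |y'-y_1\gamma(t_i)|<r_i|y_1|\}.$$
For $i\ge1$ choose an even $C^\infty$ function $f_i:R^k\to[0,1/2]$, with compact support in $U_i$, such that $f_i(s\gamma(t_i))=1/2$ for $2\kappa\le|s|\le1$. Let $f_0=0$. Fix a convex $C^\infty$ function $\zeta$ on $R$ with $\zeta=0$ on $(-\infty,0]$ and $0<\zeta'\le1$ on $(0,\infty)$. Define
$$G_i(y,z)=\zeta\big(z^2-1+f_i(y')\big),\qquad\varphi(y,z)=\frac{|y|^2}2+\sum_{i\ge0}\epsilon_iG_i(y,z),\qquad Z=\{\varphi\le1/2\}.$$

Here $\epsilon_0=1$. Whatever the other weights $\epsilon_i>0$ are, $Z$ lies in the fixed compact set $Q=\{|y|\le1,\ \zeta(z^2-1)\le1/2\}$. We choose them so small that the series converges locally uniformly with all derivatives, and
$$\sum_{i\ge1}\epsilon_i\sup\|\nabla^2f_i\|\le\frac12,\qquad\epsilon_i\sup_Q|\nabla G_i|\le2^{-i}\min(r_1,\dots,r_i)\quad(i\ge1). \tag{6}$$

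The second derivative of $G_i$ in a direction $(\eta,\tau)$, where $\eta=(\eta',\eta'')$, equals
$$\zeta''\cdot\big(2z\tau+\langle\nabla f_i,\eta'\rangle\big)^2+\zeta'\cdot\big(2\tau^2+\langle\nabla^2f_i\,\eta',\eta'\rangle\big).$$
By (6), the second derivative of $\varphi$ in this direction is at least
$$\frac{|\eta|^2}2+2\tau^2\sum_{i\ge0}\epsilon_i\,\zeta'\big(z^2-1+f_i(y')\big). \tag{7}$$
So $\varphi$ is smooth, convex and even, and $\varphi(0)=0$. Hence $Z$ is a symmetric convex body with $C^\infty$ boundary.

Call the index $i\ge0$ *active* at $(y,z)$ if $z^2-1+f_i(y')>0$. An inactive term $G_i$ vanishes at that point together with its gradient. By (7), every segment in the boundary of $Z$ is vertical, and no index is active on it. Moreover, $\partial\varphi/\partial z>0$ exactly when $z>0$ and some index is active.

2. *Critical sequences stay away from small subspaces.* Let $(x_n,u_n)\to(x,u)$ be any critical sequence of $Z$, with $x_n=(y_n,z_n)$ and $x=(y,z)$. We claim that
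$$\frac{\operatorname{dist}(u_n,L)}{|\langle u_n,e\rangle|}\to\infty\qquad\text{for every subspace $L$ with }\dim L\le k-1. \tag{8}$$

The direction of the sequence is vertical. By the symmetry $z\mapsto-z$ we may take it to be $e$. We have $u_n=-\lambda_n\nabla\varphi(x_n)$ with $\lambda_n>0$, so $\partial\varphi/\partial z>0$ at $x_n$. Thus $z_n>0$ and some index is active at $x_n$. Let $i_n$ be the least one.

For some $\alpha>0$, no index is active at $(y,z+\alpha)$. As $z\ge0$, it follows that $z^2-1+f_i(y')<0$ for every $i\ge0$. So each fixed index is eventually inactive at $x_n$, and $i_n\to\infty$. For large $n$ the index $0$ is inactive, which forces $f_{i_n}(y_n')>0$. Using (6), we conclude that
$$y_n'\in U_{i_n},\qquad|\nabla\varphi(x_n)-(y_n,0)|\le r_{i_n}. \tag{9}$$

Since $\dim L\le k-1$, there is a unit vector $c\in R^k$ with $(c,0,0)\perp L$. The polynomial $h(t)=\langle c,\gamma(t)\rangle$ is nonzero and has at most $k-1$ complex roots. Let $a>0$ be the modulus of its leading coefficient. The open discs with centres $t_i$ and radii $g_i<1$ are disjoint, so all but finitely many of them contain no root. Factoring $h$, we obtain $|h(t_i)|\ge a\,g_i^{k-1}$ for all large $i$.

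Now (9) gives, for large $n$,
$$\frac{\operatorname{dist}(u_n,L)}{\lambda_n}\ge|\langle c,y_n'\rangle|-r_{i_n}\ge\kappa a\,g_{i_n}^{k-1}-2r_{i_n},\qquad\frac{|\langle u_n,e\rangle|}{\lambda_n}\le r_{i_n}.$$
The quotient in (8) is therefore at least $\kappa a/g_{i_n}-2$, which proves the claim.

3. *Proof of (a).* Suppose that all normals of a critical sequence lie in a subspace $M$ with $\dim M\le k$. Since $\langle u_n,e\rangle\ne0$, there is $v\in M$ with $\langle v,e\rangle=1$. The subspace $L=M\cap e^\perp$ has dimension at most $k-1$ and contains $u_n-\langle u_n,e\rangle v$. So the quotient in (8) is at most $|v|$, a contradiction. Proposition 2.4 now yields (a).

4. *Proof of (b) and (c).* Let $t\in K$ and $|y''|<1/2$. Put
$$s=\frac{\sqrt{1-|y''|^2}}{|\gamma(t)|}>2\kappa,\qquad y=(s\gamma(t),y''),$$
so that $|y|=1$. For every $i\ge1$ we have $|y_2-y_1t_i|\ge y_1g_i>y_1r_i$, and hence $y'\notin U_i$. The segment $\{y\}\times[-1,1]$ thus lies in the boundary of $Z$, and $\nabla\varphi=(y,0)$ on it. In particular, $e$ is feasible at $x=(y,4/5)$.

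Choose indices $j_n$ with $t_{j_n}\to t$. Let $x_n$ be the boundary point on the ray that starts at the interior point $(0,4/5)$ and has direction $(s\gamma(t_{j_n}),y'',0)$. Then $x_n\to x$. For large $n$, the first block of $x_n$ is $s_n\gamma(t_{j_n})$ with $2\kappa<s_n\le1$, and $f_{j_n}$ takes the value $1/2$ there. Since $(4/5)^2>1/2$, the index $j_n$ is active at $x_n$, so $\partial\varphi/\partial z>0$ at $x_n$. After discarding finitely many terms, $(x_n,-\nabla\varphi(x_n))$ is critical with direction $e$. Hence $(-y,0)\in\Sigma(Z)$.

If $y''=0$, all normals of this sequence lie in the $(k+1)$-dimensional subspace $\{y''=0\}$, because the functions $G_i$ do not depend on $y''$. Lemma 2.3 gives (b).

Finally, the map $y\mapsto(y_2/y_1,y'')$ is Lipschitz on $\{|y|=1,\ y_1\ge2\kappa\}$. It carries the points $y$ constructed above onto $K\times\{|y''|<1/2\}$, a set of positive Lebesgue measure in $R^{N-k}$. This gives (c). ◇

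Remark: These bodies are feasible sets of semi-infinite systems of the kind used in [4]. Map the cube $T=[0,1]^{N-1}$ onto the boundary of $Z$ by a $C^\infty$ map $t\mapsto x(t)$. Put $B(t)=\nabla\varphi(x(t))$ and $b(t)=\langle B(t),x(t)\rangle$. The data are smooth, and the origin satisfies the Slater condition.

We finish with the smallest possible size of the set
$$X(Z)=\{P\in R^{N\times N}:\ F(P)\text{ is not closed}\}$$
when it is nonempty. At each of its points Kuratowski continuity of $F$ fails even along a constant sequence. We use the density theorem of [1]: every efficient point of a compact convex subset of $R^N$, ordered coordinatewise, is a limit of points that minimize linear functions with strictly positive coefficients over this set.

**Theorem 3.4** *Let $N\ge3$. If a closed convex set $Z\subset R^N$ does not have property $(P^*)$, then $X(Z)$ contains a nonempty relatively open subset of a linear subspace of codimension $N-1$. For the body constructed in Theorem 3.3 with $k=N-1$, the set $X(Z)$ is contained in the union of $N$ such subspaces.*

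Proof: Take a critical sequence with direction $d$. The systems described in Lemma 2.3, with $M=R^N$, form a nonempty relatively open subset of the subspace $\{P:\ p_1,\dots,p_{N-1}\perp d\}$. This proves the first assertion.

Now let $Z$ be the body with $k=N-1$, and let $P\in X(Z)$. By Theorem 3.3(a), $P$ is invertible. Choose $x\in\overline{F(P)}\setminus F(P)$ and $d\in D(x)$ with $P(d)\le0$, $P(d)\ne0$. The density theorem, applied to $P(Z)$, gives normal pairs $(x_n,u_n)$ with
$$x_n\to x,\qquad u_n=\sum_i\lambda_{n,i}p_i,\qquad\lambda_{n,i}>0.$$
We may assume that $|u_n|=1$ and that $u_n$ converges. The sequence is then critical with direction $d$, so $d$ is vertical.

Let $L$ be the span of those $p_i$ that are orthogonal to $d$. For the remaining ones $\langle p_i,d\rangle<0$. Hence, with a constant $C$ independent of $n$,
$$\operatorname{dist}(u_n,L)\le\sum_{p_i\not\perp d}\lambda_{n,i}|p_i|\le C\sum_{p_i\not\perp d}\lambda_{n,i}|\langle p_i,d\rangle|=C|\langle u_n,d\rangle|.$$
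By (8), $\dim L\ge N-1$. Thus $N-1$ of the $N$ criteria are orthogonal to $e$. ◇

Our results concern closedness for every choice of the criteria, which is what $(P^*)$ supplies in [4]. They do not assert that continuity at a generic $P$ requires $(P^*)$. We also leave open whether, under the hypotheses of Theorem 3.2, the bound $N-k$ holds for the unit directions $d$ of critical sequences as well as for their normals. For convex bodies and $k=2$ it does, by the theorem of Ewald, Larman and Rogers [12].
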